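# Blind Directions of Halfspace Depth Trimmed Means and Trimmed Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the real line, the trimmed means of all trimming proportions together detect every departure from symmetry. We ask what the halfspace depth trimmed means and trimmed scatter matrices detect near an elliptical distribution in dimension $d\ge3$. To first order, the means can respond only to perturbations of dipole type, and the shapes of the scatter matrices only to those of quadrupole type. For smooth positive densities satisfying a von Mises tail condition, we show that the perturbations of these types that escape every trimming proportion form a finite-dimensional space. Apart from boundary cases, its dimension is the number of roots of an explicit equation and depends only on $d$ and the tail index. For light tails, including the normal, it is $2\lceil (d-1)/12\rceil-1$ when 12 does not divide $d-1$. The same space determines the best efficiency that weight functions of arbitrary sign can approach. At the trivariate $t_\nu$ distribution, weighted trimmed means come arbitrarily close to the information bound if and only if $\nu\le3+\sqrt{13}$. At $t_\nu$ with fixed $\nu>2$, the advantage of the best weights over the sample mean vanishes as $d\to\infty$.

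**Keywords**

Halfspace Depth, Multivariate Trimmed Mean, Trimmed Scatter Matrix, Local Alternative, Asymptotic Efficiency, Wiener–Hopf Index

## 1. Introduction and Preliminaries

Depth functions order multivariate observations from the center outward and so make trimming possible. The halfspace depth $D(\boldsymbol x)$ of Tukey [1] is the least probability of a closed halfspace containing $\boldsymbol x$. Let $C(p)$ be the smallest region $\{D\ge\alpha\}$ of probability at least $p$. For $0<p<1$ and a weight function $w$, Wang [2] studied

$$\boldsymbol\mu_F(p)=\frac{\int_{C(p)}\boldsymbol x\,w(D)\,dF}{\int_{C(p)}w(D)\,dF},\qquad \boldsymbol\Sigma_F(p)=\frac{\int_{C(p)}(\boldsymbol x-\boldsymbol\mu_F(p))(\boldsymbol x-\boldsymbol\mu_F(p))^\top w(D)\,dF}{\int_{C(p)}w(D)\,dF}$$

and their sample versions $\boldsymbol\mu_n(p)$ and $\boldsymbol\Sigma_n(p)$. Since $p$ has the same meaning for every distribution, these functionals are naturally read as curves in $p$. We ask how much the curves reveal about $F$.

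On the line, with $w=1$, the derivative of $p\mu_F(p)$ is the midpoint of the $(1\pm p)/2$ quantiles. The curve is therefore constant exactly when $F$ is symmetric; compare Doksum [3]. In $\mathbb R^d$, perturb a spherical distribution by a score $\eta(\|\boldsymbol x\|)Y(\boldsymbol x)$, where $Y$ is a homogeneous harmonic polynomial. By symmetry, only degree one (a dipole) can move the trimmed means to first order, and only degree two (a quadrupole) can change the shape of the scatter matrices. In each case one function $\eta$ of the radius produces one function of $p$, so one might expect the correspondence to be injective, as it is on the line. We call $\eta$ a *blind direction* if the resulting function of $p$ is zero.

Earlier work concerns one estimator at a time. Nolan [4] derived the asymptotics of halfspace depth contours, and Massé [5] [6] obtained limit laws and efficiencies for weighted and trimmed means. Other depths are treated in [7] [8] [9], and a general limit theorem for smoothed trimmed means is given in [10]. The closest work is [2], which computes the influence functions at elliptical distributions for $w=1$ and tabulates the resulting efficiencies. In one dimension, Jung [11] and Chernoff, Gastwirth, and Johns [12] showed that suitable weights give full efficiency. We know of no description of what the multivariate family detects as a whole.

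In this paper we count the blind directions. Section 2 gives the assumptions and the asymptotic representations. Section 3 contains the main result, an index formula covering both power tails and light tails. Section 4 uses it to determine when the information bound can be approached. The proofs are in the **Appendix**. They borrow two classical devices: the reduction of hyperplane integrals to Abel-type equations, one harmonic at a time, as in Cormack [13], and the index theory of Krein [14] for convolution equations on a half-line.

Throughout, $d\ge3$ and $q=(d-1)/2$. The plane is not treated. The area of the unit sphere in $\mathbb R^j$ is $\omega_j$, and $C$ denotes a constant that may change between occurrences. The index $\ell=1$ refers to location and $\ell=2$ to shape.

## 2. Definitions and Asymptotic Representations

By affine equivariance, it suffices to consider a spherical distribution $F$ with density $h(\|\boldsymbol x\|)$. Put $\psi=-h'/h$. For $0<\nu\le\infty$, we write $F\in\mathcal F_\nu$ if the following conditions hold.

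(C₁) $h$ is positive and continuously differentiable on $[0,\infty)$.

(C₂) For large $r$, $\psi$ is positive and differentiable, and $(1/\psi)'(r)\to\theta:=1/(\nu+d)$ as $r\to\infty$.

Condition (C₂) is a von Mises condition, and $\nu$ is the tail index. The $t$ distribution with $\nu$ degrees of freedom belongs to $\mathcal F_\nu$. The normal distribution belongs to $\mathcal F_\infty$, as does every distribution satisfying (C₁) with tail $h(r)\propto e^{-r^b}$, $b>0$.

Let $g(r)=\omega_dr^{d-1}h(r)$ be the density of $\|\boldsymbol X\|$, and let $f_1$ and $F_1$ be the marginal density and distribution function. Define

$$k(r)=\frac{\omega_{d-1}r^{d-1}h(r)}{(d-1)f_1(r)},\qquad K(x)=x^{2\ell-1}(1-x^2)^q,\qquad G(r,s)=k(r)K(r/s),$$

$$e_r(s)=\begin{cases}1,&s\le r,\\ G(r,s),&s>r.\end{cases}$$

We work in $\mathcal H_\ell=L^2(s^{2\ell}g(s)\,ds)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

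We allow every $w\in C^1[0,1]$, with no restriction of sign or monotonicity. Let $R$ be the $p$th quantile of $\|\boldsymbol X\|$. Put $W(r)=w(F_1(-r))$ for $r\le R$ and $W(r)=0$ for $r>R$, and let

$$\varphi_W=W(R)e_R-\int_0^RW'(r)e_r\,dr.$$

We require $\gamma_1:=EW(\|\boldsymbol X\|)\ne0$ and, for shape, also $\gamma_2:=E[\|\boldsymbol X\|^2W(\|\boldsymbol X\|)]/d\ne0$. Finally, set

$$T_{n,1}=\boldsymbol\mu_n(p),\quad T_{n,2}=\frac{d\,\boldsymbol\Sigma_n(p)}{\operatorname{tr}\boldsymbol\Sigma_n(p)}-\mathbf I,\quad Y_1(\boldsymbol x)=\boldsymbol x,\quad Y_2(\boldsymbol x)=\boldsymbol x\boldsymbol x^\top-\frac{\|\boldsymbol x\|^2}{d}\mathbf I.$$

**Theorem 1.** *If $F\in\mathcal F_\nu$, then for $\ell=1,2$,*

$$\sqrt n\,T_{n,\ell}=\frac1{\gamma_\ell\sqrt n}\sum_{i=1}^n\varphi_W(\|\boldsymbol X_i\|)Y_\ell(\boldsymbol X_i)+o_p(1).$$

**Remark.** This is the spherical form of Theorem 2 of [2]. For $w=1$, the functions $c_1+c_2$ and $c_3$ in Corollary 1 of [2] are $s^\ell e_R(s)/p$. We include a direct proof, which needs no Donsker condition on the depth regions.

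Consider contiguous alternatives with score $\eta(\|\boldsymbol x\|)Y(\boldsymbol x)$, where $\eta\in\mathcal H_\ell$ and $Y$ is an entry of $Y_\ell$. By Le Cam's third lemma [15], the limit law of $\sqrt n\,T_{n,\ell}$ is shifted by a nonzero multiple of $\langle\varphi_W,\eta\rangle$. The space of blind directions is therefore

$$\mathcal B_\ell(F)=\{\eta\in\mathcal H_\ell:\langle e_r,\eta\rangle=0\text{ for all }r>0\}.$$

A blind direction leaves the limit law unchanged for every $p$ and every $w$.

## 3. The Number of Blind Directions

Let $m(\beta)=\Gamma(\frac{\beta+1}2)/\Gamma(\frac{\beta+d}2)$. For $\nu<\infty$, define

$$\Lambda_\ell(\beta)=\frac{\beta}{\beta+2\ell-1}\cdot\frac{m(\beta+2\ell)}{m(\nu)},\qquad\sigma=\frac\nu2-\ell.$$

For $\nu=\infty$, define $\Lambda_\ell(\beta)=\beta^{-q}$, using the principal branch, and $\sigma=1/2$. Let $N_\ell$ and $\bar N_\ell$ be the numbers of complex roots of $\Lambda_\ell(\beta)=1$, with multiplicity, in $\operatorname{Re}\beta>\sigma$ and $\operatorname{Re}\beta\ge\sigma$, respectively.

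**Theorem 2.** *For $d\ge3$, $0<\nu\le\infty$, $\ell=1,2$, and every $F\in\mathcal F_\nu$,*

$$N_\ell\le\dim\mathcal B_\ell(F)\le\bar N_\ell<\infty.$$

*In particular, $\dim\mathcal B_\ell(F)=N_\ell$ if no root lies on the line $\operatorname{Re}\beta=\sigma$.*

Every estimator in the family discards the tail. Nevertheless, outside the boundary cases, the number of directions that the family misses is decided by the tail alone.

**Corollary 1.** *Let $d\ge3$, $F\in\mathcal F_\nu$, and $\ell=1,2$.*

1) *If $\nu=\infty$ and 12 does not divide $d-1$, then*
$$\dim\mathcal B_\ell(F)=2\left\lceil\frac{d-1}{12}\right\rceil-1.$$
*If 12 divides $d-1$, the dimension is at least this number and exceeds it by at most two.*

2) *Let $d=3$, $\nu_1=3+\sqrt{13}$, and $\nu_2=7+\sqrt{69}$. Then $\dim\mathcal B_\ell(F)$ is 0 for $\nu<\nu_\ell$ and 1 for $\nu>\nu_\ell$.*

3) *If $1\le\nu\le2\ell$, then $\bar N_\ell=0$ for every $d\ge3$. If $\nu>2\ell$ is fixed, then $N_\ell\ge1$ for all sufficiently large $d$.*

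Thus at the normal distribution there is one blind direction for $3\le d\le12$, there are three for $14\le d\le24$, five for $26\le d\le36$, and so on.

**Remark.** Blind directions can be very regular. For $d=3$ and $h(r)\propto(1+r^2)^{-5}$, which is a $t_7$ distribution, $\mathcal B_1(F)$ is spanned by

$$\eta(r)=\frac{3r^4-12r^2+5}{1+r^2}.\tag{1}$$

## 4. Best Asymptotic Efficiencies

### 4.1. General Elliptical Distributions

Put $\varphi^*(s)=\psi(s)/s$. The score for a location coordinate is $\varphi^*(\|\boldsymbol x\|)x_1$, and the score for an off-diagonal shape parameter is $\varphi^*(\|\boldsymbol x\|)x_1x_2$. The efficiency of $T_{n,\ell}$ is the corresponding inverse Fisher information divided by the asymptotic variance of the corresponding entry. Let $E_\ell(F)$ be its supremum over all $p$ and $w$ allowed in Section 2.

**Theorem 3.** *Let $d\ge3$, $F\in\mathcal F_\nu$, and $\ell=1,2$.*

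1) *If $\Pi$ is the orthogonal projection onto $\mathcal B_\ell(F)$, then $E_\ell(F)=1-\|\Pi\varphi^*\|^2/\|\varphi^*\|^2$.*

2) *If $\bar N_\ell=0$, then $E_\ell(F)=1$.*

3) *If $N_\ell\ge1$, there are $F_\delta\in\mathcal F_\nu$ such that $h_\delta/h\to1$ uniformly and $E_\ell(F_\delta)\to0$ as $\delta\to0$. If $h$ is decreasing, so is $h_\delta$.*

Outside the boundary cases, this is a dichotomy. Either every distribution with the given tail index admits nearly efficient weights, or every such distribution is a limit of distributions at which all weights have efficiency tending to zero.

**Remark.** Upper bounds on $E_\ell$ apply in particular to the positive nondecreasing weights of [2]. The equality $E_\ell=1$ concerns a supremum, and approaching it may require weights that change sign.

### 4.2. Trimmed Means at the $t$ Distributions

The densities $h_\delta$ in Theorem 3 contain a small steep step. The next result shows that efficiency is also lost at standard models.

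**Theorem 4.** *Let $F$ be the $t$ distribution with $\nu$ degrees of freedom in $\mathbb R^d$, $d\ge3$.*

1) *If $\nu\ge5$ and $\Lambda_1(\nu/2-1)>1$, then $E_1(F)<1$.*

2) *For $d=3$, $E_1(F)=1$ if and only if $\nu\le3+\sqrt{13}$. For $\nu=7$, $E_1(F)=594/595$.*

3) *For $\nu=5$, $E_1(F)=1$ if and only if $d\le5$.*

4) *For fixed $\nu>2$, $E_1(F)\to1-2/\nu$ as $d\to\infty$. This is also the limiting efficiency of the sample mean.*

The case $\nu=5$ is the model of Table 3 in [2]. At that model, no choice of trimming proportion and weight function approaches the information bound once $d\ge6$, and the unavoidable loss tends to 40% as $d\to\infty$.

## Appendix: Proofs of Main Results

For large $r$ we use the coordinate $t=-\log h(r)$ and write $u=1/\psi=dr/dt$. By (C₂),

$$\frac{d\log r}{dt}=\frac ur\to\theta,\qquad\frac{d\log u}{dt}=u'\to\theta.\tag{2}$$

Hence both $r$ and $u$ are $e^{(\theta+o(1))t}$. Since $d\theta<1$, it follows that $r^{d-1}h(r)\to0$ and $\varphi^*\in\mathcal H_\ell$.

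**Lemma 1.** 1) *The function $k$ is continuously differentiable, and*

$$\frac1{k(r)}=\frac{1}{r^{d-1}h(r)}\int_r^\infty(s^2-r^2)^q(-h'(s))\,ds.\tag{3}$$

*For each $r_0$ there is $C$ such that*

$$|\partial_rG(r,s)|\le Cr^{d+2\ell-3}s^{1-2\ell}\qquad(r\le r_0,\ s>r).\tag{4}$$

2) *The map $r\mapsto e_r$ is continuous in $\mathcal H_\ell$, and $\|e_r\|\to0$ as $r\to0$.*

3) $\langle e_r,\varphi^*\rangle=(d+2\ell-2)\int_0^rs^{2\ell-2}g(s)\,ds$.

**Proof.** We have $f_1(r)=\omega_{d-1}\int_r^\infty h(s)(s^2-r^2)^{q-1}s\,ds$. Integration by parts gives (3). Also

$$f_1'(r)=-2\pi rf_3(r),\tag{5}$$

where $f_3(r)$ is the three-dimensional marginal density at radius $r$, which is continuous. Thus $k+r|k'|\le Cr^{d-1}$ on $(0,r_0]$. Since $q\ge1$, we have $K(x)+x|K'(x)|\le Cx^{2\ell-1}$, and (4) follows.

Part 2 follows from $0\le s^\ell e_r(s)\le r^\ell(1+k(r))$ and dominated convergence.

For part 3, integration by parts shows that the interval $(0,r)$ contributes the stated quantity minus $r^{2\ell-1}g(r)$. By (3), the interval $(r,\infty)$ contributes $r^{2\ell-1}g(r)$. □

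**Proof of Theorem 1.** Let $v_n=\sqrt n(F_n-F)$ and $H_{\boldsymbol x}=\{\boldsymbol z:\boldsymbol z^\top\boldsymbol x\ge\|\boldsymbol x\|^2\}$. Let $D_n$ be the sample depth, $\alpha_n$ the $\lceil np\rceil$th largest of the $D_n(\boldsymbol X_i)$, and $\alpha=F_1(-R)$. Halfspaces form a Donsker class, so $\sup|D_n-D|=O_p(n^{-1/2})$. Comparison with the sample quantile of the $D(\boldsymbol X_i)$ gives $\alpha_n-\alpha=O_p(n^{-1/2})$.

Let $\hat H_{\boldsymbol x}$ attain $D_n(\boldsymbol x)$ and have $\boldsymbol x$ on its boundary. Then

$$v_n(\hat H_{\boldsymbol x})\le\sqrt n(D_n-D)(\boldsymbol x)\le v_n(H_{\boldsymbol x}).$$

On a compact set not containing the origin, $H_{\boldsymbol x}$ is a uniformly well-separated minimizer of the population probability. Hence the normal of $\hat H_{\boldsymbol x}$ converges to that of $H_{\boldsymbol x}$, uniformly in probability. Asymptotic equicontinuity gives, uniformly on such sets,

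$$\sqrt n(D_n-D)(\boldsymbol x)=v_n(H_{\boldsymbol x})+o_p(1).\tag{6}$$

Let $Y$ be an entry of $Y_\ell$. Let $\xi_i$ indicate that $\boldsymbol X_i$ is retained, with any treatment of ties at $\alpha_n$, and let $\xi_i^0$ indicate $\|\boldsymbol X_i\|\le R$. Split $n^{-1/2}\sum\xi_iw(D_n(\boldsymbol X_i))Y(\boldsymbol X_i)$ according to

$$\xi_iw(D_n)=\xi_i^0w(D)+\xi_i^0[w(D_n)-w(D)]+(\xi_i-\xi_i^0)w(D_n).$$

The first part is $n^{-1/2}\sum W(\|\boldsymbol X_i\|)Y(\boldsymbol X_i)$.

In the second part, a small ball about the origin contributes at most $O_p(1)$ times its empirical mass. By (6), this part is therefore $\int_{\|\boldsymbol x\|\le R}Yw'(D)v_n(H_{\boldsymbol x})\,dF_n+o_p(1)$. Replacing $F_n$ by $F$ changes it by $\sqrt n$ times a degenerate V-statistic with bounded kernel, which is $O_p(n^{-1/2})$.

The third part involves only points $\boldsymbol X_i=(R+n^{-1/2}z_i)\boldsymbol U_i$, $\|\boldsymbol U_i\|=1$, with $z_i=O_p(1)$ uniformly. For these points, (6) gives

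$$\sqrt n(D_n(\boldsymbol X_i)-\alpha_n)=f_1(R)[\zeta_n(\boldsymbol U_i)-z_i]+o_p(1),\qquad\zeta_n(\boldsymbol u)=\frac{v_n(H_{R\boldsymbol u})-\sqrt n(\alpha_n-\alpha)}{f_1(R)}.$$

For a fixed continuous function $\zeta$ on the sphere, Chebyshev's inequality gives

$$n^{-1/2}\sum_i\big[I\{z_i\le\zeta(\boldsymbol U_i)\}-I\{z_i\le0\}\big]Y(\boldsymbol X_i)\xrightarrow{p}R^{d-1}h(R)\int Y(R\boldsymbol u)\zeta(\boldsymbol u)\,d\boldsymbol u.$$

It also shows that, with probability tending to one, at most $C\varepsilon\sqrt n$ points satisfy $|z_i-\zeta(\boldsymbol U_i)|\le2\varepsilon$. By asymptotic equicontinuity, with limiting probability at least $1-\varepsilon$, the function $\zeta_n$ is uniformly within $\varepsilon$ of one of finitely many such $\zeta$. Letting $\varepsilon\to0$, we see that the third part is

$$W(R)R^{d-1}h(R)\int Y(R\boldsymbol u)\zeta_n(\boldsymbol u)\,d\boldsymbol u+o_p(1).$$

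The term $\alpha_n-\alpha$ drops out because $Y$ integrates to zero over spheres.

For $\|\boldsymbol z\|=s>r$, the Funk–Hecke formula gives

$$\frac{r^{d-1}h(r)}{f_1(r)}\int Y(r\boldsymbol u)I\{\boldsymbol z\in H_{r\boldsymbol u}\}\,d\boldsymbol u=G(r,s)Y(\boldsymbol z).$$

Here we used that the Gegenbauer polynomials $y$ and $(d\,y^2-1)/(d-1)$, integrated against $(1-y^2)^{q-1}$ over $(x,1)$, give $x^{\ell-1}(1-x^2)^q/(d-1)$. Since $w'(D)=-W'/f_1$, the three parts add to $n^{-1/2}\sum\varphi_W(\|\boldsymbol X_i\|)Y(\boldsymbol X_i)+o_p(1)$.

The normalizing sums converge to $\gamma_1$ and $\gamma_2$, and centering changes $\boldsymbol\Sigma_n(p)$ by $O_p(1/n)$. □

We next turn blindness into an integral equation. For a function $a$, put

$$J_a(r)=\int_r^\infty|a(s)|s^{1-2\ell}ds,\qquad M_a(r)=\int_0^ra(s)\,ds+\int_r^\infty G(r,s)a(s)\,ds.$$

A *solution* is a function with $J_a$ finite that satisfies, almost everywhere,

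$$a(r)+\int_r^\infty\partial_rG(r,s)a(s)\,ds=0.\tag{7}$$

**Lemma 2.** 1) *A function $\eta\in\mathcal H_\ell$ is blind if and only if $a=s^{2\ell}g\eta$ is a solution on $(0,\infty)$.*

2) *A solution on $[r_0,\infty)$ extends uniquely to $(0,\infty)$. The extension satisfies $|a(r)|\le Cr^{d+2\ell-3}$ on $(0,r_0]$, and $\int_0^{r_0}|a|^2/(s^{2\ell}g)\,ds<\infty$.*

**Proof.** For $\eta\in\mathcal H_\ell$, $J_a$ is finite by the Cauchy–Schwarz inequality, and $M_a(r)=\langle e_r,\eta\rangle$. By (4), $G(s,s)=0$, and Fubini's theorem, $M_a$ is locally absolutely continuous with derivative equal to the left side of (7). Also $M_a(0+)=0$ by Lemma 1. This proves part 1.

On $(0,r_0)$, (7) is a Volterra equation of the second kind for $r^{1-2\ell}a(r)$. By (4), its kernel and its forcing term are bounded by $Cr^{d-2}$. Successive approximation and Gronwall's inequality give existence, uniqueness, and the bound. The last integrand is $O(s^{d+2\ell-5})$, which is integrable because $d\ge3$. □

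**Proof of Theorem 2.** We compare (7), for large $r$, with a convolution equation.

*Step 1: the limiting kernel.* For large $r$ and $\tau\ge0$, define $s\ge r$ by $h(s)=e^{-\tau}h(r)$, and put

$$v=\frac{s^2-r^2}{2ru(r)},\qquad\text{so that}\qquad\partial_\tau v=\frac{su(s)}{ru(r)}.$$

Fix $\varepsilon>0$. By (2), for large $r$ and all $\tau$, both $s/r$ and $u(s)/u(r)$ lie between $e^{(\theta-\varepsilon)\tau}$ and $e^{(\theta+\varepsilon)\tau}$. Hence $v\le\tau e^{2(\theta+\varepsilon)\tau}$, and $v\to v_\theta(\tau):=\int_0^\tau e^{2\theta y}dy$ as $r\to\infty$. By (3) and dominated convergence,

$$k(r)=\frac{(r/2u(r))^q}{I(r)},\qquad I(r)=\int_0^\infty v^qe^{-\tau}d\tau\to I_\theta:=\int_0^\infty v_\theta^qe^{-\tau}d\tau.$$

By (2), the $t$-derivative of $\log\partial_\tau v$ at fixed $\tau$ tends to zero uniformly in $\tau$. The same is then true of $\log v$ and of $\log I$. Therefore $uk'/k\to0$.

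Now $G(r,s)=(r/s)^{d+2\ell-2}v^q/I(r)$, and

$$u(r)\,\partial_rG(r,s)=\frac{(r/s)^{d+2\ell-2}}{I(r)}\left[\Big(\frac{uk'}k+(2\ell-1)\frac ur\Big)v^q-qv^{q-1}\right].$$

As $r\to\infty$, this tends to $-G_\theta'(\tau)$, where

$$G_\theta(\tau)=e^{-(d+2\ell-2)\theta\tau}v_\theta(\tau)^q/I_\theta.$$

For large $r$, its modulus is at most $C(1+\tau)^qe^{-((2\ell-1)\theta-C\varepsilon)\tau}$.

*Step 2: the operator.* Let $\rho=(ur^{2\ell}g)^{-1/2}$, regarded as a function of $t$. Then $(\rho ua)^2dt=\eta^2r^{2\ell}g\,dr$, and (2) gives

$$\frac{d\log\rho}{dt}\to\lambda_0:=\frac{1-(d+2\ell)\theta}2,\qquad\lambda_0+(2\ell-1)\theta>0.$$

For real $\lambda>-(2\ell-1)\theta$, let $\mathcal S_\lambda$ be the space of solutions for which $x=e^{(\lambda-\lambda_0)t}\rho ua$ is square integrable near $t=\infty$. For such $\lambda$, square integrability of $x$ implies that $J_a$ is finite. By Lemma 2, $\mathcal S_{\lambda_0}$ is isomorphic to $\mathcal B_\ell(F)$. For large $T$, Lemma 2 also identifies $\mathcal S_\lambda$ with the null space of $I+\mathcal A$ on $L^2(T,\infty)$, where

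$$\mathcal Ax(t)=\int_0^\infty A(t,\tau)x(t+\tau)\,d\tau,\qquad A(t,\tau)=e^{-(\lambda-\lambda_0)\tau}\frac{\rho(t)}{\rho(t+\tau)}\,u(r)\,\partial_rG(r,s).$$

By Step 1, $A(t,\tau)\to A_\infty(\tau):=-e^{-\lambda\tau}G_\theta'(\tau)$, with an integrable majorant if $\varepsilon$ is small. If $\mathcal A_\infty$ has kernel $A_\infty$, then

$$\|\mathcal A-\mathcal A_\infty\|\le\int_0^\infty\sup_{t>T}|A(t,\tau)-A_\infty(\tau)|\,d\tau\to0\qquad(T\to\infty).\tag{8}$$

*Step 3: the index.* Up to translation, $\mathcal A_\infty$ does not depend on $T$. The Laplace transform turns the adjoint of $I+\mathcal A_\infty$ into multiplication by $\Phi(\lambda+z)$ on the Hardy space $H^2(\operatorname{Re}z>0)$, where

$$\Phi(z)=1-\int_0^\infty e^{-z\tau}G_\theta'(\tau)\,d\tau=1-z\int_0^\infty e^{-z\tau}G_\theta(\tau)\,d\tau.$$

The function $\Phi$ is analytic on a neighborhood of $\operatorname{Re}z\ge\lambda$ and tends to 1 at infinity in that half-plane. It therefore has finitely many zeros there, say $n_\lambda$.

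Suppose none lies on the boundary. Then $\Phi(\lambda+z)$ is a Blaschke product of degree $n_\lambda$ times a bounded analytic function with bounded reciprocal. Multiplication by it is thus bounded below, with range of codimension $n_\lambda$. Hence $I+\mathcal A_\infty$ is onto, with null space of dimension $n_\lambda$. Surjectivity and the Fredholm index are stable under small perturbations, so (8) gives $\dim\mathcal S_\lambda=n_\lambda$. The kernels are real, so real and complex solutions give the same count.

*Step 4: the symbol.* If $\theta=0$, then $G_0(\tau)=\tau^q/\Gamma(q+1)$, $\Phi(z)=1-z^{-q}$, and $\lambda_0=1/2$. If $\theta>0$, a beta integral gives $G_\theta(\tau)=\kappa K(e^{-\theta\tau})$ with $1/\kappa=\Gamma(q+1)m(\nu)$. In this case $\lambda_0=\theta\sigma$ and

$$\Phi(\theta\beta)=1-\kappa\beta\int_0^1K(x)x^{\beta-1}dx=1-\Lambda_\ell(\beta).$$

Choose $\lambda_-<\lambda_0<\lambda_+$ close enough to $\lambda_0$ that the only zeros with real part in $[\lambda_-,\lambda_+]$ have real part $\lambda_0$. By Step 3, $\dim\mathcal S_{\lambda_+}=N_\ell$ and $\dim\mathcal S_{\lambda_-}=\bar N_\ell$. Since $\mathcal S_{\lambda_+}\subset\mathcal S_{\lambda_0}\subset\mathcal S_{\lambda_-}$, the theorem follows. □

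**Proof of Corollary 1.** 1) The roots of $\beta^{-q}=1$ with $\operatorname{Re}\beta\ge1/2$ are the simple roots $e^{2\pi ij/q}$, where $j$ is an integer with $|j|\le q/6=(d-1)/12$. Equality corresponds to the boundary line.

2) The case $\nu=\infty$ is in part 1. Otherwise $m(\beta)=2/(\beta+1)$, and the equation is $(\beta+2\ell-1)(\beta+2\ell+1)=(\nu+1)\beta$. With $\beta=\sigma+z$, it becomes

$$z^2+z+\tfrac14(4+6\nu-\nu^2)=0\quad(\ell=1),\qquad z^2+3z+\tfrac14(20+14\nu-\nu^2)=0\quad(\ell=2).$$

For $\nu<\nu_\ell$, both roots have negative real part. For $\nu>\nu_\ell$, one root is positive and the other is negative.

3) Since $\Gamma(q)m(\beta)=\int_0^1x^{(\beta-1)/2}(1-x)^{q-1}dx$, the function $m$ is strictly decreasing on $(-1,\infty)$, and $|m(\beta)|\le m(\operatorname{Re}\beta)$. Let $1\le\nu\le2\ell$ and $\operatorname{Re}\beta\ge\sigma$. Then

$$|\beta|\le|\beta+2\ell-1|,\qquad|m(\beta+2\ell)|\le m(\nu/2+\ell)\le m(\nu).$$

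The first inequality is strict if $\nu>1$, and the last is strict if $\nu<2\ell$. Thus $|\Lambda_\ell(\beta)|<1$.

If $2\ell<\nu<\infty$, then $\Lambda_\ell(\sigma)$ grows like a positive multiple of $d^{\sigma/2}$ as $d\to\infty$. Since $\Lambda_\ell(\beta)\to0$ as $\beta\to\infty$, there is a real root beyond $\sigma$ for large $d$. □

**Proof of Theorem 3.** 1) By Lemma 1, $\langle\varphi_W,\varphi^*\rangle=b_\ell\gamma_\ell$, where $b_1=d$ and $b_2=d(d+2)$. By Theorem 1, the asymptotic variance is $\|\varphi_W\|^2/(b_\ell\gamma_\ell^2)$. The Fisher information is $\|\varphi^*\|^2/b_\ell$. So the efficiency is the squared cosine of the angle between $\varphi_W$ and $\varphi^*$.

Every $\varphi_W$ lies in $\mathcal B_\ell(F)^\perp$. Conversely, every compactly supported $W\in C^1[0,\infty)$ arises from some $p$ and $w$. The corresponding $\varphi_W$ form a linear space whose closure contains each $e_r$, by Lemma 1, and hence equals $\mathcal B_\ell(F)^\perp$. The conditions $\gamma_1,\gamma_2\ne0$ can be met by adding an arbitrarily small multiple of a fixed nonnegative $W$. Part 1 follows.

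2) This follows from part 1 and Theorem 2.

3) Take a nonzero blind direction, with corresponding solution $a$, and put $B(r)=\int_r^\infty K(r/s)a(s)\,ds$. Since $\int_0^ra=-k(r)B(r)$, there is $r_0$ with $B(r_0)\ne0$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Define

$$\chi_\delta(r)=\delta^{1/4}\chi((r-r_0)/\delta),\qquad h_\delta\propto he^{\chi_\delta}.$$

Then $F_\delta\in\mathcal F_\nu$ and $h_\delta/h\to1$ uniformly. Moreover, $\int|\chi_\delta'|\to0$ while $\int|\chi_\delta'|^2\to\infty$.

By (3), $k_\delta=k$ on $[r_0,\infty)$. Lemma 2 therefore extends the restriction of $a$ to this interval to a solution $a_\delta$ for $F_\delta$, and $\eta_\delta=a_\delta/(s^{2\ell}g_\delta)$ is blind for $F_\delta$. Define $B_\delta$ from $a_\delta$ as above.

By (5), the logarithmic derivative of the marginal density of $F_\delta$ is bounded on $[0,r_0]$, uniformly in $\delta$. Thus $k_\delta'=k_\delta\chi_\delta'+O(r^{d-2})$ there, and (7) gives

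$$a_\delta(r)=-k_\delta(r)\chi_\delta'(r)B_\delta(r)+O\big(r^{d+2\ell-3}J_{a_\delta}(r)\big),\qquad r\le r_0.\tag{9}$$

Since $|B_\delta|\le r^{2\ell-1}J_{a_\delta}$, we get $-J_{a_\delta}'\le C(1+|\chi_\delta'|)J_{a_\delta}$. By Gronwall's inequality, $J_{a_\delta}$ is uniformly bounded. Then (9) gives $\int_{r_0-\delta}^{r_0}|a_\delta|\to0$, so $B_\delta\to B(r_0)$ uniformly on $[r_0-\delta,r_0]$.

Using (9) again, $\eta_\delta$ equals $(c+o(1))\chi_\delta'$ plus a function of bounded norm, where $c\ne0$. The score function for $F_\delta$ is $\varphi^*_\delta=\varphi^*-\chi_\delta'/s$. As $\|\chi_\delta'\|\to\infty$, the squared cosine between $\eta_\delta$ and $\varphi^*_\delta$ tends to 1. Part 1 gives $E_\ell(F_\delta)\to0$. □

For Theorem 4 we construct a blind direction explicitly. From now on $\ell=1$, $\Lambda=\Lambda_1$, and $y=1+s^2$. After rescaling, $h\propto y^{-(\nu+d)/2}$, so that $\varphi^*\propto1/y$ and $k(s)=\kappa(s^2/y)^q$.

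Suppose $\Lambda=1$ has a positive root, and let $\beta_0$ be the largest one. Put

$$\beta_j=\beta_0+2j,\quad L_j=\Lambda(\beta_j),\quad P_j=1-L_j,\quad Q_j=1-\frac{m(\beta_j)}{m(\nu)}.$$

Then $P_0=0$, $P_j>0$ for $j\ge1$, and $Q_j$ has the sign of $\beta_j-\nu$. The relation $m(\beta+2)/m(\beta)=(\beta+1)/(\beta+d)$ gives

$$Q_j=P_j-\frac{dL_j}{\beta_j},\qquad Q_{j+1}=1-\frac{\beta_j+1}{\beta_j}L_j,\qquad\frac{L_{j+1}}{L_j}=\frac{(\beta_j+1)(\beta_j+2)}{\beta_j(\beta_j+d+2)}.\tag{10}$$

Define $c_0=1$ and $c_{j+1}P_{j+1}=c_jQ_j$, and let

$$a=\sum_{j\ge0}c_ja_j,\qquad a_j(s)=s^{d+1}y^{-(\beta_j+d+2)/2}.\tag{11}$$

**Lemma 3.** *The $c_j$ are bounded, and $a$ is a solution of* (7). *The function $\eta=a/(s^2g)$ is blind if $\beta_0>\sigma$, and it is not in $\mathcal H_1$ if $\beta_0=\sigma$.*

**Proof.** Once $\beta_j\ge\nu$, we have $0\le Q_j\le P_j$, so $|c_j|P_j$ is nonincreasing. Since $P_j\to1$, the $c_j$ are bounded. Hence $\sum|c_j|a_j=O(s^{d-1})$ at zero, and $a\sim s^{-\beta_0-1}$ at infinity. It follows that $\eta\in\mathcal H_1$ exactly when $\beta_0>\sigma$.

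A beta integral gives $\int_r^\infty G(r,s)a_j(s)\,ds=(L_j/\beta_j)r^d(1+r^2)^{-(\beta_j+d)/2}$. By (10),

$$M_{a_j}'(r)=r^{d-1}\left[P_j(1+r^2)^{-(\beta_j+d)/2}-Q_j(1+r^2)^{-(\beta_{j+1}+d)/2}\right].$$

The sum over $j$ telescopes:

$$\sum_{j\le n}c_jM_{a_j}(r)=-c_nQ_n\int_0^rs^{d-1}y^{-(\beta_{n+1}+d)/2}ds\to0.$$

By dominated convergence $M_a=0$, and differentiation gives (7). □

**Proof of Theorem 4.** 1) Here $\beta_0>\sigma\ge3/2$. By Lemma 3 and Theorem 3, it suffices to show that $\int_0^\infty(a/y)\,ds\ne0$.

Let $\mu_j=\int a_j=\frac12\mathrm B(d/2+1,\beta_j/2)$, so that $\int a_j/y=\mu_{j+1}=\mu_j\beta_j/(\beta_j+d+2)$. Induction with (10) gives

$$S_j:=\sum_{i\le j}c_i\mu_i=-\frac{\beta_j}d\,c_j\mu_jQ_j.$$

In particular, $S_0>0$, $S_j=O(j^{-d/2})$, and

$$S_{j+1}P_{j+1}=S_jQ_{j+1}\frac{\beta_j+2}{\beta_j+d+2}.\tag{12}$$

Summation by parts yields

$$\int_0^\infty\frac ay\,ds=-2(d+2)\,\Omega,\qquad\Omega=\sum_{j\ge0}\frac{S_j}{(\beta_j+d+2)(\beta_j+d+4)}.$$

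We show that $\Omega>0$. By (10) and (12),

$$\frac{S_j}{(\beta_j+1)L_j}=\frac{S_jP_j}{L_j}-\frac{S_{j+1}P_{j+1}}{L_{j+1}}.$$

Since $P_0=0$ and $S_j/L_j=O(j^{-1/2})$, we obtain

$$\sum_{j\ge0}\frac{S_j}{(\beta_j+1)L_j}=0.\tag{13}$$

The $j$th term of $\Omega$ is the $j$th term of (13) multiplied by

$$z_j=\frac{(\beta_j+1)L_j}{(\beta_j+d+2)(\beta_j+d+4)},\qquad\text{and}\qquad\frac{z_{j+1}}{z_j}=\frac{(\beta_j+2)(\beta_j+3)}{\beta_j(\beta_j+d+6)}<1,$$

because $(d+1)\beta_j>6$.

Suppose first that $\beta_0\ge\nu-4$. Then $Q_j\ge0$ for $j\ge2$, so by (12) the $S_j$ with $j\ge1$ have a common sign, zeros being allowed. By (13), they are nonpositive and not all zero. Therefore

$$\Omega=\sum_{j\ge1}\frac{S_j(z_j-z_0)}{(\beta_j+1)L_j}>0.$$

The inequality $\beta_0\ge\nu-4$ holds if $\nu\le6$, because $\beta_0>\nu/2-1$. It also holds if $(\nu-4)(d-2)\ge3$, because then

$$\Lambda(\nu-4)=\frac{(\nu-4)(\nu+d-2)}{(\nu-1)(\nu-3)}\ge1.$$

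The only remaining case is $d=3$ with $3+\sqrt{13}<\nu<7$. Write $\beta=\beta_0$. Then $2.3<\beta<3$ and $\nu=\beta+3+3/\beta$, so $\beta_2<\nu<\beta_3$. From (12),

$$\frac{S_1}{S_0}=-\frac{\beta+2}{2(\beta-1)},\qquad\frac{S_2}{S_1}=\frac{(\beta-3)(\beta+4)}{4(\beta^2+4\beta-3)},$$

and $S_j>0$ for all $j\ge2$. The sum of the first three terms of $\Omega$, divided by the first term, is

$$\frac{3(\beta^5+27\beta^4+177\beta^3-99\beta^2-1714\beta+1512)}{8(\beta-1)(\beta+9)(\beta+11)(\beta^2+4\beta-3)}.$$

The quintic exceeds 19 at $\beta=2.3$ and is increasing for $\beta\ge2.3$. Hence $\Omega>0$ in this case too.

2) For $\nu<3+\sqrt{13}$, apply Corollary 1 and Theorem 3. For $\nu>3+\sqrt{13}$, apply part 1. At equality, $\beta_0=\sigma$ and $\bar N_1=1$. The space $\mathcal S_{\lambda_-}$ in the proof of Theorem 2 is then spanned by (11). By Lemma 3, this function is not in $\mathcal S_{\lambda_0}$, so $\mathcal B_1(F)=\{0\}$ and $E_1(F)=1$.

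For $\nu=7$, we have $\beta_0=3$, $c_1=-6$, $c_2=20/3$, and $c_j=0$ for $j\ge3$. Thus $\mathcal B_1(F)$ is spanned by $\eta=3y-18+20/y$, which is (1). Under the normalized measure $s^2g(s)\,ds$, the variable $1/y$ is $\mathrm{Beta}(5/2,5/2)$. Hence

$$E(\eta/y)=-\tfrac16,\qquad E\eta^2=\tfrac{170}3,\qquad Ey^{-2}=\tfrac7{24}.$$

The squared cosine between $\eta$ and $\varphi^*$ is $1/595$.

3) Here $\sigma=3/2$. The value $\Lambda(3/2)=\frac35m(7/2)/m(5)$ increases with $d$ and exceeds $1.07$ at $d=6$. So part 1 applies for $d\ge6$.

The case $d=3$ is in part 2. For $d=5$, the equation $\Lambda=1$ is $(\beta-1)(\beta^2+10\beta-15)=0$, whose roots are all less than $3/2$. For $d=4$, the equation is

$$\beta+4+\frac3\beta=\Gamma(9/2)\frac{\Gamma(z)}{\Gamma(z+1/2)}=\frac{\Gamma(9/2)}{\sqrt\pi}\sum_{n\ge0}\binom{2n}n\frac{4^{-n}}{z+n},\qquad z=\frac{\beta+5}2.$$

Suppose a root has $\operatorname{Re}\beta\ge3/2$. The right side has modulus at most $\Gamma(9/2)\Gamma(13/4)/\Gamma(15/4)<6.8$. If $\beta$ is real, the left side is at least $4+2\sqrt3>7$. If $\beta$ is not real, the imaginary part of the right side has sign opposite to that of $\operatorname{Im}\beta$. This forces $|\beta|^2<3$, and then the left side has real part greater than $4+2\operatorname{Re}\beta\ge7$. Both cases are impossible. Thus $\bar N_1=0$ for $d=4,5$, and Theorem 3 applies.

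4) Now $\sigma=\nu/2-1>0$. Under the normalized measure $s^2g(s)\,ds$, the variable $1/y$ is $\mathrm{Beta}(\sigma,d/2+1)$. Put $Z=d/(2y)$, which is proportional to $\varphi^*$. As $d\to\infty$,

$$E\big[Z^b(1-1/y)^{-i}\big]\to\frac{\Gamma(\sigma+b)}{\Gamma(\sigma)}\qquad(i=0,2),\tag{14}$$

locally uniformly in $b>-\sigma$.

For each $d$, $k$ is bounded and $E\|\boldsymbol X\|^2<\infty$, so $e_r\to1$ in $\mathcal H_1$ as $r\to\infty$. Therefore $E_1(F)\ge(EZ)^2/EZ^2$. This ratio is the efficiency of the sample mean, and it tends to $\sigma/(\sigma+1)=1-2/\nu$.

For the upper bound, note that $\Lambda(\beta)\to\infty$ as $d\to\infty$ when $0<\beta<\nu-2$, whereas $\Lambda(\beta)<1$ when $\beta\ge\nu-2$. Thus $\beta_0\to\nu-2=2\sigma$, and (11) gives a blind direction for large $d$.

By (10), $\sup_{j\ge1}L_j\to0$, $Q_0=-d/\beta_0$, and $Q_1=-1/\beta_0$. Since $\beta_2>\nu$ for large $d$, the sequence $|c_j|P_j$ is nonincreasing from $j=2$. Hence $c_1=-(1+o(1))d/(2\sigma)$, and $|c_j|\le Cd$ for all $j$. Up to a constant factor, the blind direction is

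$$\eta=Z^{\beta_0/2-\sigma}\left[1-(1+o(1))\frac Z\sigma+O\Big(\frac{Z^2}{d(1-1/y)}\Big)\right].$$

By (14), $E(\eta Z)\to-1$, $E\eta^2\to1/\sigma$, and $EZ^2\to\sigma(\sigma+1)$. The squared cosine between $\eta$ and $\varphi^*$ therefore tends to $1/(\sigma+1)=2/\nu$. Theorem 3 gives $\limsup E_1(F)\le1-2/\nu$. □
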